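\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\avg}{\frac{1}{K}\sum_{k=1}^K}

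\title{Convergence of Rotation-based Matrix Optimizers:\\
A Short Proof via the Polar Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short and self-contained proof of the theorem of Sun, Li, and Lin on the nuclear-norm convergence rate of SOAP with arbitrary orthogonal rotations, which includes Conda and Adam. The original proof builds row and column control matrices, applies the Schatten--H\"older inequality, and separates the noise through auxiliary recursions. We replace this construction with the Cauchy--Schwarz inequality against the polar factor of the rotated gradient and one scalar recursion. The resulting bound has the same constant $16$, no additive $2\sqrt{m+n}$ term, and a wider range for the stabilization parameter. At the top of that range, the dimension factor for $m\times n$ parameters is $\sqrt{\min\{m,n\}}$. The companion theorem for truncated SPlus follows without any further lemma.
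\end{abstract}

\section{Introduction}

Most weights of a neural network are matrices, and a growing number of optimizers make use of this fact, among them Shampoo \citep{shampoo} and Muon \citep{muon}. Rotation-based optimizers do so by changing the row and column bases before taking an entrywise step. SOAP \citep{soap} and Conda \citep{conda} take the step of Adam \citep{adam} in the new bases, and SPlus \citep{splus} takes a sign step. See \citet{aro} for a broader account of this family.

\citet{sun} recently proved a convergence rate for SOAP that holds for every choice of orthogonal bases, even one that depends on the current stochastic gradient. In the notation of Sections \ref{sec:setting} and \ref{sec:algorithms}, their main result (their Theorem 1) reads as follows. Under Assumptions 1--3 and the parameters \eqref{parameters}, if $0<\beta<1$, $\varepsilon=\frac{\tau\hat\sigma^2}{m+n}$ with $\tau\in(0,1]$, and $\sqrt{\V_{k,i,j}+\varepsilon}\geq\delta$, then
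\begin{equation}\label{known}
\avg\E\left[\|\nabla f(\X_k)\|_*\right]\leq\left(2\sqrt{m+n}+16\frac{\hat\sigma}{\delta}\right)\sqrt[4]{\frac{\hat\sigma^2L\left(f(\X_1)-f^*\right)}{K}}.
\end{equation}
The difficulty lies in the dimension. A descent argument controls an entrywise weighted norm of the rotated gradient, and passing from there to the nuclear norm through the entrywise $\ell_1$ norm costs $\sqrt{mn}$. \citet{sun} avoid this loss by controlling the largest entry of the normalizer in each row and each column. We show that these maxima are not needed. Only the constant $\varepsilon$ causes the loss, since it is counted $mn$ times, and the polar factor counts it just $\min\{m,n\}$ times. The rest of the normalizer can be summed over all entries with no additional dimension factor.

\subsection{Contributions}

\begin{enumerate}
\item For generalized SOAP with any $0\leq\varepsilon\leq\hat\sigma^2/\min\{m,n\}$, we prove
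\[
\avg\E\left[\|\nabla f(\X_k)\|_*\right]\leq16\frac{\hat\sigma}{\delta}\sqrt[4]{\frac{\hat\sigma^2L\left(f(\X_1)-f^*\right)}{K}}.
\]
The assumptions, step size, momentum parameter, and freedom in the rotations are those of \eqref{known}, so \eqref{known} follows with its constants.

\item The proof is elementary, and its only tool from matrix analysis is the singular value decomposition. Lemmas \ref{lem:polar} and \ref{lem:ema}, each proved in a few lines, replace the whole row-column trace-control argument. Table \ref{tab:comparison} compares the two proofs step by step.

\item The same argument gives the rate of truncated SPlus \citep[Theorem 2]{sun}, with $4+11/\tau$ reduced to $8/\tau$.
\end{enumerate}

\begin{table}[t]
\caption{Ingredients of the Two Proofs}\label{tab:comparison}
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.15\textwidth}|p{0.42\textwidth}|p{0.32\textwidth}|}
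\hline
Step & \citet{sun} & This paper\\
\hline
Descent & Three-term potential, with the first iteration treated separately & Two-term potential, with one inequality for all iterations\\
Nuclear norm & Two diagonal control matrices and the three-factor Schatten--H\"older inequality & Cauchy--Schwarz against the polar factor\\
Normalizer of SOAP & Six auxiliary sequences for each row and each column, with the noise tracked separately & One scalar sequence\\
SPlus & Two further lemmas & No further lemma\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Problem Settings, Notations, and Assumptions}\label{sec:setting}

The goal is to minimize a differentiable, possibly nonconvex function $f:\R^{m\times n}\to\R$ with $f^*=\inf f>-\infty$. An algorithm starts from a fixed point $\X_1$ and receives a stochastic gradient $\G_k$ at each iterate $\X_k$. We abbreviate
\[
r=\min\{m,n\},\qquad\Delta=f(\X_1)-f^*,\qquad\nabla_k=\nabla f(\X_k).
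\]
The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$, and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The $(i,j)$ entry of $\V_k$ is $\V_{k,i,j}$. Quotients, squares, square roots, absolute values, maxima, and inequalities of matrices are all entrywise, as is the addition of a scalar. The $\sigma$-field $\F_k$ contains all randomness of the first $k$ iterations, so $\X_k$ is $\F_{k-1}$-measurable. The assumptions are those of \citet{sun}.

\begin{assumption}
For all $\X$ and $\Y$, $\|\nabla f(\X)-\nabla f(\Y)\|_F\leq L\|\X-\Y\|_F$.
\end{assumption}
\begin{assumption}
For all $k$, $\E[\G_k\mid\F_{k-1}]=\nabla_k$.
\end{assumption}
\begin{assumption}
For all $k$, $\E[\|\G_k-\nabla_k\|_F^2\mid\F_{k-1}]\leq\sigma^2$.
\end{assumption}

\subsection{Related Work}

The closest work is that of \citet{sun}, whose proof of \eqref{known} is the only one we know. It subsumes a note of \citet{note}, which obtained the factor $\sqrt{mn}$ for rotations conditionally independent of the current stochastic gradient. Both papers build on the $\ell_1$ analyses of RMSProp and AdamW by \citet{rmsprop,adamw}. The Schatten--H\"older step of \citet{sun} comes from the analysis of Shampoo by \citet{lishampoo}.

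We borrow several ideas from this line of work, although we prove every lemma that we use. Lemma \ref{lem:descent} is Lemma 1 of \citet{sun} with a momentum term retained. Its proof streamlines the known method of coupling descent with the recursion for the momentum error \citep{guo,adamw}. The contraction by $\sqrt\beta$ in Lemma \ref{lem:ema} is due to \citet{rmsprop,adamw}, and \citet{sun} use it pathwise. Those papers apply it to surrogates for the second moment, whereas we apply it to the algorithm's own $\V_k$. The weighted Cauchy--Schwarz inequality also appears in the $\ell_1$ analyses. Finally, the pairing of a matrix with its polar factor is classical \citep{bhatia} and underlies Muon. What we add is the combination in Lemma \ref{lem:polar}, together with the observation that the remaining sum needs no row or column control.

\section{Rotation-based Matrix Optimizers}\label{sec:algorithms}

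Algorithm \ref{alg:general} is the general scheme of \citet{sun}. The rotations $\bP_k,\bQ_k$ and the normalizer $\D_k$ need only be $\F_k$-measurable, so all three may depend on $\G_k$. Throughout, $\delta>0$ is a constant such that $\D_k\geq\delta$ almost surely for $1\leq k\leq K$.

\begin{algorithm}[ht]
\caption{General Rotation-Based Matrix Optimizer \citep{sun}}\label{alg:general}
\begin{algorithmic}
\STATE Input: $\X_1$, step size $\eta$, momentum parameter $\theta$. Set $\M_0=\0$.
\FOR{$k=1,\ldots,K$}
\STATE Draw $\G_k$ at $\X_k$ and set $\M_k=\theta\M_{k-1}+(1-\theta)\G_k$
\STATE Choose orthogonal $\bP_k\in\R^{m\times m}$, $\bQ_k\in\R^{n\times n}$ and a normalizer $\D_k\in\R^{m\times n}$
\STATE $\X_{k+1}=\X_k-\eta\bP_k\dfrac{\bP_k^\top\M_k\bQ_k}{\D_k}\bQ_k^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We also keep their parameters. For an arbitrary $\gamma\in(0,1]$, let
\begin{equation}\label{parameters}
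\hat\sigma^2=\max\left\{\sigma^2,\frac{L\Delta}{K\gamma^2}\right\},\qquad
\alpha:=1-\theta=\sqrt{\frac{L\Delta}{K\hat\sigma^2}},\qquad
\eta=\sqrt{\frac{\delta^2\Delta}{4LK\hat\sigma^2}}.
\end{equation}
We may suppose that $\Delta>0$, since otherwise $\X_1$ is a minimizer and the step size is zero. The proofs use \eqref{parameters} only through
\begin{equation}\label{relations}
0<\alpha\leq1,\qquad\sigma\leq\hat\sigma,\qquad2L\eta=\alpha\delta,\qquad L\Delta=K\alpha^2\hat\sigma^2.
\end{equation}
In particular, the fourth root in \eqref{known} equals $\sqrt\alpha\,\hat\sigma$.

\subsection{SOAP, Conda, and Adam}

Generalized SOAP is Algorithm \ref{alg:general} with
\begin{equation}\label{soap-def}
\D_k=\sqrt{\V_k+\varepsilon},\qquad\V_k=\beta\V_{k-1}+(1-\beta)(\bP_k^\top\G_k\bQ_k)^2,\qquad\V_0=\0.
\end{equation}
SOAP itself takes $\bP_k$ and $\bQ_k$ to be periodically refreshed eigenbases of Shampoo's preconditioners. Conda takes the left singular vectors of $\M_k$ as $\bP_k$, with $\bQ_k=\I_n$. The choice $\bP_k=\I_m$, $\bQ_k=\I_n$ gives Adam without bias correction.

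\subsection{SPlus}

Generalized truncated SPlus, as defined by \citet{sun}, is Algorithm \ref{alg:general} with
\begin{equation}\label{splus-def}
\D_k=\max\left\{|\bP_k^\top\M_k\bQ_k|,\delta\right\}.
\end{equation}
It takes a sign step on the entries of the rotated momentum of magnitude at least $\delta$, and a linear step on the others.

\section{Unified Convergence Analysis}

\subsection{Bounding the Gradient in the Weighted Norm}

We absorb the rotations and the normalizer into an inner product,
\[
\langle\Y,\Z\rangle_k=\sum_{i,j}\frac{(\bP_k^\top\Y\bQ_k)_{i,j}\,(\bP_k^\top\Z\bQ_k)_{i,j}}{\D_{k,i,j}},\qquad\|\Z\|_k^2=\langle\Z,\Z\rangle_k.
\]
Rotations preserve the Frobenius inner product, and $\D_k\geq\delta$. Hence, for every $\Z$,
\begin{equation}\label{facts}
\|\Z\|_k^2\leq\frac{\|\Z\|_F^2}{\delta},\qquad
\langle\Z,\X_{k+1}-\X_k\rangle=-\eta\langle\Z,\M_k\rangle_k,\qquad
\|\X_{k+1}-\X_k\|_F^2\leq\frac{\eta^2}{\delta}\|\M_k\|_k^2.
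\end{equation}
The descent estimate needs nothing else about $\bP_k$, $\bQ_k$, and $\D_k$.

\begin{lemma}\label{lem:descent}
Under Assumptions 1--3, Algorithm \ref{alg:general} with $\D_k\geq\delta$ and the parameters \eqref{parameters} satisfies
\[
\cS+\frac{\cT}{4}\leq\frac{7\alpha\hat\sigma^2}{\delta},\qquad\text{where}\quad
\cS=\avg\E\left[\|\nabla_k\|_k^2\right],\quad\cT=\avg\E\left[\|\M_k\|_k^2\right].
\]
\end{lemma}

The proof in Appendix \ref{app:general} uses the potential $4L(f(\X_k)-f^*)+\theta^2\|\M_{k-1}-\nabla_k\|_F^2$. It measures the momentum error before $\G_k$ is drawn, so no term is carried over from the previous step and $k=1$ is not a special case.

\subsection{Passing to the Nuclear Norm via the Polar Factor}

The next lemma is the only place where the dimension enters.

\begin{lemma}\label{lem:polar}
Suppose that $\D_k\geq\delta$ and $\D_k^2\leq\varepsilon+\V_k$ for a constant $\varepsilon\geq0$ and entrywise nonnegative random matrices $\V_k$. Define
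\[
w_k=\sum_{i,j}\frac{\V_{k,i,j}}{\D_{k,i,j}},\qquad\cW=\avg\E[w_k].
\]
Then $\|\nabla_k\|_*^2\leq\left(\frac{r\varepsilon}{\delta}+w_k\right)\|\nabla_k\|_k^2$ for each $k$, and consequently
\begin{equation}\label{nuclear}
\left(\avg\E\left[\|\nabla_k\|_*\right]\right)^2\leq\left(\frac{r\varepsilon}{\delta}+\cW\right)\cS.
\end{equation}
\end{lemma}

To see where the saving comes from, recall that the $\ell_1$ norm of a matrix is its inner product with its sign matrix, while the nuclear norm is its inner product with its polar factor. Both of these matrices have entries in $[-1,1]$. However, the squared entries of the sign matrix can sum to $mn$, and those of the polar factor sum to $r$. In the splitting $\D_k\leq\varepsilon/\delta+\V_k/\D_k$, we use this sum for the first term and the entrywise bound for the second. The details are in Appendix \ref{app:general}. For a given optimizer, it then remains to bound the single number $\cW$.

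\subsection{Algorithms with EMA-based Normalizers}

In SOAP, $\V_k$ is an exponential moving average (EMA). Dividing its recursion by $\D_k$ gives
\[
w_k\leq\sqrt\beta\,w_{k-1}+(1-\beta)\|\G_k\|_k^2,
\]
which leads to the following bound.

\begin{lemma}\label{lem:ema}
Under Assumption 3, the normalizer \eqref{soap-def} with $0\leq\beta<1$, $\varepsilon\geq0$, and $\D_k\geq\delta$ satisfies
\[
\cW\leq4\cS+\frac{4\sigma^2}{\delta}.
\]
\end{lemma}

Here the noise is bounded simply by the first inequality in \eqref{facts}. That inequality holds on every sample path, so the rotations may depend on $\G_k$. The resulting term $\sigma^2/\delta$ is affordable because \eqref{known} already contains the ratio $\hat\sigma/\delta$. Substituting Lemmas \ref{lem:descent} and \ref{lem:ema} into \eqref{nuclear} gives the main theorem; see Appendix \ref{app:soap}.

\begin{theorem}\label{thm:soap}
Let Assumptions 1--3 hold. Run generalized SOAP \eqref{soap-def} with arbitrary orthogonal rotations, the parameters \eqref{parameters}, $0\leq\beta<1$, and $0\leq\varepsilon\leq\hat\sigma^2/\min\{m,n\}$. If $\sqrt{\V_{k,i,j}+\varepsilon}\geq\delta$ for all $1\leq k\leq K$ and all $i,j$, then
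\[
\avg\E\left[\|\nabla f(\X_k)\|_*\right]\leq16\frac{\hat\sigma}{\delta}\sqrt[4]{\frac{\hat\sigma^2L\left(f(\X_1)-f^*\right)}{K}}.
\]
\end{theorem}

Every value $\varepsilon=\frac{\tau\hat\sigma^2}{m+n}$ with $\tau\in(0,1]$ lies in the permitted range, so Theorem \ref{thm:soap} implies \eqref{known}. This includes the case where $\delta^2$ is much larger than $\varepsilon$. As the rotations are arbitrary, the theorem covers SOAP, Conda, and Adam alike.

We may also take $\varepsilon=\delta^2=\hat\sigma^2/\min\{m,n\}$. The condition on $\delta$ is then automatic, and the bound becomes
\[
16\sqrt{\min\{m,n\}}\,\max\left\{\sqrt[4]{\frac{\sigma^2L\Delta}{K}},\sqrt{\frac{L\Delta}{K\gamma}}\right\}.
\]
For unbalanced matrices, this improves on the order $\sqrt{m+n}$ at the price of a larger $\varepsilon$.

\subsection{Algorithms with Instantaneous Normalizers}

The normalizer \eqref{splus-def} fits Lemma \ref{lem:polar} with $\varepsilon=\delta^2$ and $\V_k=(\bP_k^\top\M_k\bQ_k)^2$. In this case $\cW=\cT$, which Lemma \ref{lem:descent} has already bounded. Appendix \ref{app:splus} records the arithmetic.

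\begin{theorem}\label{thm:splus}
Let Assumptions 1--3 hold. Run generalized truncated SPlus \eqref{splus-def} with arbitrary orthogonal rotations, the parameters \eqref{parameters}, and $0<\delta\leq\hat\sigma/\sqrt{\min\{m,n\}}$. Then
\[
\avg\E\left[\|\nabla f(\X_k)\|_*\right]\leq8\frac{\hat\sigma}{\delta}\sqrt[4]{\frac{\hat\sigma^2L\left(f(\X_1)-f^*\right)}{K}}.
\]
\end{theorem}

For $\delta=\tau\hat\sigma/\sqrt{m+n}$ with $\tau\in(0,1]$, the prefactor is $\frac{8}{\tau}\sqrt{m+n}$. Theorem 2 of \citet{sun} has $(4+\frac{11}{\tau})\sqrt{m+n}$ in its place.

\section{Conclusion}

The nuclear-norm rates of \citet{sun} follow from a standard descent estimate, the Cauchy--Schwarz inequality against the polar factor, and, for SOAP, one scalar recursion. To treat another normalizer by this method, it suffices to find a bound $\delta^2\leq\D_k^2\leq\varepsilon+\V_k$ and to control the sum of the entries of $\V_k/\D_k$.

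\textbf{Limitations.} The shorter proof inherits the restrictions of the original theorems. The parameters depend on $L$, $\sigma$, $\Delta$, and $K$, and the bounds deteriorate as $\delta\to0$. The choice of $\varepsilon$ that gives the factor $\sqrt{\min\{m,n\}}$ is far above common defaults. We do not treat untruncated SPlus or its averaged output.

\appendix

\section{Proofs for the General Framework}\label{app:general}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Let $\Psi_k=4L(f(\X_k)-f^*)+\theta^2\|\M_{k-1}-\nabla_k\|_F^2\geq0$. We bound the two terms of $\Psi_{k+1}$ in turn. By \eqref{facts} and $2L\eta=\alpha\delta$, we have $L^2\|\X_{k+1}-\X_k\|_F^2\leq\frac{\alpha^2\delta}{4}\|\M_k\|_k^2$. Smoothness therefore gives
\begin{align*}
4L\left(f(\X_{k+1})-f(\X_k)\right)
&\leq4L\langle\nabla_k,\X_{k+1}-\X_k\rangle+2L^2\|\X_{k+1}-\X_k\|_F^2\\
&\leq-2\alpha\delta\langle\nabla_k,\M_k\rangle_k+\frac{\alpha^2\delta}{2}\|\M_k\|_k^2\\
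&\overset{a}\leq\alpha\|\M_k-\nabla_k\|_F^2-\alpha\delta\|\nabla_k\|_k^2-\frac{\alpha\delta}{2}\|\M_k\|_k^2.
\end{align*}
Step $a$ uses $-2\langle\nabla_k,\M_k\rangle_k=\|\M_k-\nabla_k\|_k^2-\|\nabla_k\|_k^2-\|\M_k\|_k^2$, the first inequality in \eqref{facts}, and $\alpha\leq1$. Next, since $\theta+\alpha=1$, the convexity of $\|\cdot\|_F^2$ and Assumption 1 give
\begin{align*}
\theta^2\|\M_k-\nabla_{k+1}\|_F^2
&=\left\|\theta(\M_k-\nabla_k)+\alpha\cdot\tfrac{\theta}{\alpha}(\nabla_k-\nabla_{k+1})\right\|_F^2\\
&\leq\theta\|\M_k-\nabla_k\|_F^2+\frac{\theta^2}{\alpha}\|\nabla_k-\nabla_{k+1}\|_F^2
\leq\theta\|\M_k-\nabla_k\|_F^2+\frac{\alpha\delta}{4}\|\M_k\|_k^2.
\end{align*}
Adding the two estimates, we get
\begin{equation}\label{one-step}
\Psi_{k+1}+\alpha\delta\left(\|\nabla_k\|_k^2+\tfrac14\|\M_k\|_k^2\right)\leq4L(f(\X_k)-f^*)+\|\M_k-\nabla_k\|_F^2.
\end{equation}
In the decomposition $\M_k-\nabla_k=\theta(\M_{k-1}-\nabla_k)+\alpha(\G_k-\nabla_k)$, the first term is $\F_{k-1}$-measurable. By Assumptions 2 and 3, the right side of \eqref{one-step} thus has expectation at most $\E[\Psi_k]+\alpha^2\sigma^2$. In particular, every $\E[\Psi_k]$ is finite, by induction.

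Smoothness also gives $f^*\leq f(\X_1-\nabla_1/L)\leq f(\X_1)-\|\nabla_1\|_F^2/(2L)$. As $\M_0=\0$, it follows that $\Psi_1\leq6L\Delta$. Taking expectations in \eqref{one-step}, summing over $k$, and using \eqref{relations}, we conclude that
\[
K\alpha\delta\left(\cS+\frac{\cT}{4}\right)\leq6L\Delta+K\alpha^2\sigma^2\leq7K\alpha^2\hat\sigma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:polar}]
Fix $k$ and a sample path, and let $\A=\bP_k^\top\nabla_k\bQ_k$. Take a singular value decomposition $\A=\U_1\boldsymbol{\Sigma}\U_2^\top$ in which $\U_1$ and $\U_2$ have $r$ orthonormal columns. The polar factor $\U=\U_1\U_2^\top$ satisfies
\[
\langle\U,\A\rangle=\|\A\|_*=\|\nabla_k\|_*,\qquad\sum_{i,j}\U_{i,j}^2=r,\qquad|\U_{i,j}|\leq\|\U\|_{op}=1.
\]
The hypotheses give $\D_k\leq(\varepsilon+\V_k)/\D_k\leq\varepsilon/\delta+\V_k/\D_k$. By the Cauchy--Schwarz inequality,
\[
\|\nabla_k\|_*^2=\langle\U,\A\rangle^2
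\leq\Bigg(\sum_{i,j}\U_{i,j}^2\D_{k,i,j}\Bigg)\Bigg(\sum_{i,j}\frac{\A_{i,j}^2}{\D_{k,i,j}}\Bigg)
\leq\left(\frac{r\varepsilon}{\delta}+w_k\right)\|\nabla_k\|_k^2.
\]
To obtain \eqref{nuclear}, take square roots and apply the Cauchy--Schwarz inequality to the average $\avg\E[\,\cdot\,]$.
\end{proof}

\section{Proofs for SOAP}\label{app:soap}

\begin{proof}[Proof of Lemma \ref{lem:ema}]
For $k\geq2$ we have $\V_k+\varepsilon\geq\beta(\V_{k-1}+\varepsilon)$, that is, $\D_k\geq\sqrt\beta\,\D_{k-1}$. Dividing the recursion in \eqref{soap-def} by $\D_k$ and summing the entries, we obtain
\[
w_k\leq\sqrt\beta\,w_{k-1}+(1-\beta)\|\G_k\|_k^2.
\]
Because $\V_0=\0$, this also holds for $k=1$ with $w_0=0$. Sum over $k$, and use $\sum_{k=1}^Kw_{k-1}\leq\sum_{k=1}^Kw_k$ and $\frac{1-\beta}{1-\sqrt\beta}=1+\sqrt\beta\leq2$. Together with the first inequality in \eqref{facts}, this yields
\[
\sum_{k=1}^Kw_k\leq2\sum_{k=1}^K\|\G_k\|_k^2\leq4\sum_{k=1}^K\left(\|\nabla_k\|_k^2+\frac{\|\G_k-\nabla_k\|_F^2}{\delta}\right).
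\]
Now take expectations, apply Assumption 3, and divide by $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soap}]
Lemma \ref{lem:descent} gives $\cS\leq7\alpha\hat\sigma^2/\delta$. Since $\alpha\leq1$ and $\sigma\leq\hat\sigma$, Lemma \ref{lem:ema} then gives $\cW\leq32\hat\sigma^2/\delta$. By \eqref{nuclear} and $r\varepsilon\leq\hat\sigma^2$,
\[
\left(\avg\E\left[\|\nabla_k\|_*\right]\right)^2\leq\frac{33\hat\sigma^2}{\delta}\cdot\frac{7\alpha\hat\sigma^2}{\delta}\leq\left(16\frac{\hat\sigma}{\delta}\cdot\sqrt\alpha\,\hat\sigma\right)^2.
\]
This is the claim, because $\sqrt\alpha\,\hat\sigma=\sqrt[4]{\hat\sigma^2L\Delta/K}$.
\end{proof}

\begin{remark}
On the way to \eqref{known}, \citet{sun} pass through a two-term estimate that is finer for very small $\delta$. Our lemmas give such an estimate as well. The proofs of Lemmas \ref{lem:polar} and \ref{lem:ema} never use the update of $\X_k$. In the setting of Theorem \ref{thm:soap}, we may therefore apply them to the larger weights $\sqrt{\V_k+t^2}$, where $t=\hat\sigma/\sqrt r$, with $(t^2,t)$ in place of $(\varepsilon,\delta)$. Larger weights can only decrease $\cS$, so the left side of \eqref{nuclear} is at most $(5\sqrt r\,\hat\sigma+4\cS)\cS$. Lemma \ref{lem:descent} now yields
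\[
\avg\E\left[\|\nabla_k\|_*\right]\leq6\sqrt[4]{\frac{r\hat\sigma^2}{\delta^2}}\sqrt[4]{\frac{\hat\sigma^2L\Delta}{K}}+14\sqrt{\frac{\hat\sigma^2L\Delta}{K\delta^2}}.
\]
\end{remark}

\section{Proofs for SPlus}\label{app:splus}

\begin{proof}[Proof of Theorem \ref{thm:splus}]
By \eqref{splus-def}, $\D_k\geq\delta$ and $\D_k^2\leq\delta^2+(\bP_k^\top\M_k\bQ_k)^2$. Lemma \ref{lem:polar} thus applies with $\varepsilon=\delta^2$ and $w_k=\|\M_k\|_k^2$, so that $\cW=\cT$. Using $\cS\cT\leq(\cS+\cT/4)^2$, Lemma \ref{lem:descent}, $r\leq\hat\sigma^2/\delta^2$, and $\alpha\leq1$, we find
\[
\left(\avg\E\left[\|\nabla_k\|_*\right]\right)^2\leq r\delta\cS+\cS\cT\leq7r\alpha\hat\sigma^2+\frac{49\alpha^2\hat\sigma^4}{\delta^2}\leq\frac{56\alpha\hat\sigma^4}{\delta^2}\leq\left(8\frac{\hat\sigma}{\delta}\cdot\sqrt\alpha\,\hat\sigma\right)^2.\qedhere
\]
\end{proof}

\end{document}
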